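# Asymptotic equivalence of high order autoregression and gamma noise

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62B15, 62M15, 60F05

*Key words and phrases.* Stationary Gaussian process, Whittle likelihood, Le Cam's distance, gamma process, local limit theorem, partial autocorrelation.

**Abstract**

A stationary Gaussian sample of size $n$ is observed. Its spectral density $f$ is autoregressive of order $N$ and bounded above and below, but no smoothness is assumed. For all $N$ up to the order $n/\log^2 n$, this experiment is shown to be asymptotically equivalent to a gamma process with scale proportional to $f$, together with $O(N\log n)$ leftover observations. Whittle's approximation is valid in Le Cam's sense up to $N=n^{2/3}$, apart from a logarithm, and not beyond. The Gaussian white noise approximation already fails beyond $n^{1/2}$. We also prove a non-Gaussian local limit theorem for $N$ empirical covariances, whose range of validity has the exact order $n/\log n$.

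## 1 Introduction and main results

Let $y(1),\dots,y(n)$ be a sample from a real, centered, stationary Gaussian process with unknown spectral density $f$ and covariances
$$B[k]=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda .$$
Inference about $f$ usually rests on two simplifications. First, following Whittle (1953), the process is treated as periodic, which makes the periodogram ordinates independent. Second, averages of the periodogram are treated as Gaussian.

Golubev and Nussbaum (1998) proposed to justify both steps within Le Cam's theory. Their tool for the second step is a Gaussian local limit theorem for $N$ empirical covariances, with $N^2\le n/\log^{1+\varepsilon}n$. Golubev, Nussbaum and Zhou (2010) established the first step on Sobolev balls of smoothness above $1/2$, and the second under an additional Besov condition. Butucea, Meister and Rohde (2024) Gaussianized general covariance models of dimension $N$ with $N^{10}\log n=o(n)$. In all these results the effective number of parameters is $o(\sqrt n)$. The classical theory of long autoregressions has the same limitation: Berk (1974) assumes $N^3=o(n)$ and Shibata (1980) assumes $N^2=o(n)$.

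Our aim is to describe the experiment beyond this barrier, almost up to $N=n$. For $v=(v_0,\dots,v_N)$ write
$$v(\lambda)=\langle v,\varphi(\lambda)\rangle,\qquad \varphi(\lambda)=(1,2\cos\lambda,\dots,2\cos N\lambda).$$
Fix $0<m<1<M$. The parameter space of all experiments below is
$$\Sigma_N=\Big\{f=\frac1{2\pi q}:\ q\in\mathbf R^{N+1},\ m\le q(\lambda)\le M\text{ for all }\lambda\Big\},\qquad N\ge1 .$$
Positive constants $c,C,c_0,C_0,\dots$ depend only on $m$ and $M$.

Let $\mathcal E^n$ be the experiment given by the stationary sample. Let $\tilde{\mathcal E}^n$ be its periodic version, in which the covariances are $\sum_pB[k+pn]$. The customary Gaussian limit is the white noise experiment $\mathcal W^n$,
$$dY(\lambda)=\log f(\lambda)\,d\lambda+\sqrt{2\pi/n}\;dW(\lambda),\qquad\lambda\in[0,\pi].$$

A different limit is needed here. For a finite measure $\nu$ on $[0,\pi]$ let $\gamma_\nu$ be the gamma random measure: its values on disjoint sets are independent, and $\gamma_\nu(A)$ has the gamma law with shape $\nu(A)$ and scale 1. Consider the observation
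$$\mu(d\lambda)=2\pi f(\lambda)\,\gamma_\nu(d\lambda).\tag{1}$$
The *gamma experiment* $\mathcal G^n$, defined for real $n>0$, corresponds to $\nu_n(d\lambda)=n\,d\lambda/2\pi$. Its exact log-likelihood is Whittle's integral, with $\mu$ in the role of the periodogram; see (5) below.

Let $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. For experiments $\mathcal E=(P_f)$ and $\mathcal F=(Q_f)$ the deficiency is $\delta(\mathcal E,\mathcal F)=\inf_K\sup_fd_{TV}(KP_f,Q_f)$, where $K$ runs over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies. For losses with values in $[0,1]$, every risk function available in $\mathcal F$ is available in $\mathcal E$ up to $\delta(\mathcal E,\mathcal F)$; see Le Cam and Yang (1990).

The main result splits the stationary experiment into gamma noise and a short independent sample.

**Theorem 1** *There are $c_0,C_0,n_0$ such that for $n\ge n_0$, $N\le c_0n/\log^2n$ and $b=\lceil C_0N\log n\rceil$,*
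$$\Delta(\mathcal E^n,\ \mathcal G^{n-b}\otimes\mathcal E^b)\le 1/n .$$
*Moreover,*
$$\delta(\mathcal E^n,\mathcal G^{n-b})\le1/n,\qquad\delta(\mathcal G^{n+b},\mathcal E^n)\le1/n .$$
*The same statements hold with $\tilde{\mathcal E}$ in place of $\mathcal G$.*

Thus, in every decision problem with bounded loss, Whittle's approximation is accurate to within $O(N\log n)$ observations. This is a vanishing fraction of the sample throughout the range of the theorem. The next result says when these observations can be ignored.

**Theorem 2**

*(i) For $n\ge2$, both $\Delta(\mathcal E^n,\mathcal G^n)$ and $\Delta(\mathcal E^n,\tilde{\mathcal E}^n)$ are at most $CN^{3/2}n^{-1}\log n$.*

*(ii) If $N/n^{2/3}\to\infty$, both distances tend to 1. If in addition $N\le n/\log^2n$, then even $\delta(\mathcal E^n,\mathcal G^{n-N/8})\to1$.*

*(iii) If $N\ge n^{1/2+\varepsilon}$ for some $\varepsilon>0$, then $\Delta(\mathcal E^n,\mathcal W^n)\to1$.*

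So the two classical simplifications have different ranges. Between the exponents $1/2$ and $2/3$, the time series is equivalent to gamma noise but not to Gaussian white noise. Above $2/3$, part (ii) shows that $b$ in Theorem 1 is optimal up to its logarithm. We do not know whether the logarithms in Theorems 1 and 2 can be removed.

**Remark 1** In $\mathcal E^n$ and $\mathcal G^n$, the Kullback divergence between spectral densities $f,g$ that are bounded above and below is $O(n\|f-g\|_2^2)$. Hence the assertions of Theorems 1 and 2(i) about these experiments extend, with an additional error $o(1)$, to any such class within $L_2$-distance $o(n^{-1/2})$ of $\Sigma_N$. With suitable $m,M$ this covers moving averages of order $K$, with $N=CK\log n$. It also covers Sobolev balls of smoothness $\beta>1/2$, with $n/N^{2\beta}\to0$.

We now turn to the local limit theorem. In $\tilde{\mathcal E}^n$ and $\mathcal G^n$, respectively, the empirical covariances are
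$$\hat B[k]=\frac1n\sum_{t\in\mathbf Z/n\mathbf Z}y(t)y(t+k),\qquad\hat B[k]=\frac2n\int\cos k\lambda\;\mu(d\lambda),\qquad 0\le k\le N .$$
Let $\hat f$ be the Yule–Walker estimator, that is, the autoregressive spectral density of order $N$ with these covariances. Let $\alpha_1,\dots,\alpha_N$ be its partial autocorrelations. The vector
$$X=(\hat B[0],\alpha_1,\dots,\alpha_N)\in(0,\infty)\times(-1,1)^N$$
is a one-to-one function of the empirical covariances. Put
$$D(\hat f,f)=\frac1{4\pi}\int_{-\pi}^\pi\Big(\frac{\hat f}{f}-1-\log\frac{\hat f}{f}\Big)d\lambda .$$

**Theorem 3** *In $\mathcal G^n$, for all $n>0$ and $f\in\Sigma_N$, the vector $X$ has the density*
$$c_{n,N}\;e^{-nD(\hat f,f)}\;\hat B[0]^{-1}\prod_{k\text{ odd}}(1-\alpha_k^2)^{-1/2}\prod_{k\text{ even}}(1+\alpha_k)^{-1},\tag{2}$$
*where $c_{n,N}$ does not depend on $f$. The law of $D(\hat f,f)$ does not depend on $f$ either.*

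**Theorem 4** *Let $N<n$, and let $d_{n,N}(f)$ be the total variation distance between the law of $X$ in $\tilde{\mathcal E}^n$ and the law (2). Then*
$$\Delta(\tilde{\mathcal E}^n,\mathcal G^n)\le\sup_{f\in\Sigma_N}d_{n,N}(f)\le Cn\,e^{-cn/N}.\tag{3}$$
*Conversely, there is $C_*$ such that $d_{n,N}(1/2\pi)\to1$ whenever $N\ge C_*n/\log n$.*

**Remark 2** An i.i.d. $\mathcal N(0,1)$ sample is itself periodic. In this case the $\alpha_k$ are independent beta variables under (2), each within squared Hellinger distance $O(1/n)$ of $\mathcal N(0,1/n)$. Hence the first $N$ circular sample partial autocorrelations are i.i.d. $\mathcal N(0,1/n)$, up to $o(1)$ in total variation, for $N\le cn/\log n$. This is false for $N\ge C_*n/\log n$, because $\hat B[0]$ has the same law in both models and is independent of the $\alpha_k$.

For fixed $N$, formula (2) corresponds to the saddlepoint approximation of Daniels (1956), and for $N=1$ to the law of Leipnik (1947). The idea of replacing a sum over Fourier frequencies by an integral in this problem goes back to Koopmans (1942). We deduce Theorem 3 from the matrix model of Killip and Nenciu (2004). The link between such models at high temperature and Dirichlet processes is known; see Nakano, Trinh and Trinh (2025). Bracketing by sample sizes, and the embedding used for the upper bracket in Theorem 1, come from Golubev, Nussbaum and Zhou (2010). The main new step is the removal of a periodic sample from a stationary one in Section 4. It involves neither a Gaussian approximation nor a localization of the parameter.

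## 2 The gamma experiment

The Laplace functional of (1) is
$$\mathbf E\exp\Big(-\int g\,d\mu\Big)=\exp\Big(-\int\log(1+g/q)\,d\nu\Big).\tag{4}$$
It follows that the likelihood ratio with respect to $q\equiv1$ is
$$\exp\Big(-\int(q-1)\,d\mu+\int\log q\,d\nu\Big).\tag{5}$$
Hence $T=\int\varphi\,d\mu$ is sufficient. In $\mathcal G^n$ we have $T=n(\hat B[0]/2,\hat B[1],\dots,\hat B[N])$.

Let $\mathrm{Be}(s,t)$ be the law on $(-1,1)$ with density proportional to $(1-x)^{s-1}(1+x)^{t-1}$. We use the following result of Killip and Nenciu (2004, Theorem 2 and Proposition 5.3, with their $a=b=-1/2$).

Let $\beta>0$, and let $(x_1,\dots,x_p)\in[0,\pi]^p$ have density proportional to
$$\prod_{i<j}|2\cos x_i-2\cos x_j|^\beta.\tag{6}$$
Let $(w_1,\dots,w_p)$ be an independent Dirichlet vector with all parameters $\beta/2$. Then the partial autocorrelations $\alpha_k$, $k<2p$, of the covariance sequence $\sum_jw_j\cos kx_j$ are independent, with laws
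$$\begin{aligned}&\mathrm{Be}\big(\tfrac{2p-k-1}4\beta+\tfrac12,\ \tfrac{2p-k-1}4\beta+\tfrac12\big)&&(k\text{ odd}),\\&\mathrm{Be}\big(\tfrac{2p-k-2}4\beta+1,\ \tfrac{2p-k}4\beta\big)&&(k\text{ even}).\end{aligned}$$

**Lemma 1** *In $\mathcal G^n$ with $q\equiv1$ the components of $X$ are independent. The variable $n\hat B[0]/2$ is gamma with shape $n/2$. The law of $\alpha_k$ is $\mathrm{Be}(\frac{n+1}2,\frac{n+1}2)$ for odd $k$ and $\mathrm{Be}(\frac n2+1,\frac n2)$ for even $k$.*

*Proof.* Keep $n$ fixed, take $\beta=n/p$ and let $p\to\infty$. For $0<\rho<1$, the inequality $\rho|1-e^{ix}|^2\le|1-\rho e^{ix}|^2$ gives
$$\log|2\cos x-2\cos x'|\le-2\sum_{k\ge1}\frac{\rho^k}k\cos kx\cos kx'-\log\rho .$$
Choose $\rho=1-1/p$. For each fixed $k\ge1$, the logarithm of (6) is then at most
$$-np\,\frac{\rho^k}k\Big(\frac1p\sum_j\cos kx_j\Big)^2+O(\log p).$$
Under independent uniform $x_j$ this logarithm has mean zero, so the mean of (6) is at least 1 by Jensen's inequality. Therefore $p^{-1}\sum_j\cos kx_j\to0$ in probability under (6). The empirical law of the $x_j$ thus tends to the uniform law.

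Multiply $\sum_jw_j\delta_{x_j}$ by an independent gamma variable of shape $n/2$. Its masses become i.i.d. gamma with shape $n/2p$. By (4), this random measure converges in law to $\gamma_{\nu_n}$. Each $\alpha_k$ is continuous at measures with infinite support, so we can pass to the limit in the beta laws. ∎

*Proof of Theorem 3.* The prediction error formula for $\hat f$ gives
$$2D(\hat f,1/2\pi)=\hat B[0]-1-\log\hat B[0]-\sum_{k=1}^N\log(1-\alpha_k^2).\tag{7}$$
So Lemma 1 is (2) for $q\equiv1$. Since $\hat f$ reproduces the empirical covariances, $\int q\,d\mu=(n/4\pi)\int\hat f/f$. Thus (5) equals $\exp\{-nD(\hat f,f)+nD(\hat f,1/2\pi)\}$, which proves (2) in general. Finally, $\mathbf E_fe^{-tD(\hat f,f)}=c_{n,N}/c_{n+t,N}$ for $t\ge0$, and this is free of $f$. ∎

**Lemma 2** *For $n\ge1$ and $b>0$ we have $\Delta(\mathcal G^n,\mathcal G^{n+b})\le Cb\sqrt N/n$.*

*Proof.* The statistic $X$ is sufficient in every $\mathcal G^u$. By (2), the derivative of its density in $u$ has $L_1$-norm $\mathbf E|D-\mathbf ED|$. By Theorem 3 we may evaluate this at $q\equiv1$. There (7) is a sum of $N+1$ independent terms, each with second moment $O(u^{-2})$ by Lemma 1. Hence the norm is at most $C\sqrt N/u$. Integrate over $u\in[n,n+b]$. ∎

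## 3 The periodic Gaussian experiment

Let $\lambda_j\in(-\pi,\pi]$ be the $n$ multiples of $2\pi/n$. Let $\hat y_j$ be the unitary discrete Fourier transform of the periodic sample. The measure $\frac12\sum_j|\hat y_j|^2\delta_{|\lambda_j|}$ is sufficient and has the form (1), with shape measure
$$\tilde\nu_n=\tfrac12\sum_j\delta_{|\lambda_j|}.$$
The sufficient statistic $T$ is again $n(\hat B[0]/2,\hat B[1],\dots,\hat B[N])$. The measures $\nu_n$ and $\tilde\nu_n$ give the same integral to every cosine polynomial of degree less than $n$. We interpolate between them by
$$\nu^\tau=(1-\tau)\nu_n+\tau\tilde\nu_n,\qquad0\le\tau\le1 .$$

**Lemma 3** *Let $1\le r\le cn/N$ and consider (1) with $\nu=\nu^\tau$. There are independent pairs of random vectors $(T_l,s_l)$, $l=1,\dots,r$, such that $T=\sum_lT_l$ and, for all $t\in\mathbf R^{N+1}$,*
$$\mathbf E\,s_le^{i\langle t,T_l\rangle}=it\,\mathbf Ee^{i\langle t,T_l\rangle},\qquad\mathbf E\langle t,s_l\rangle^2\le\frac{Cr}n|t|^2 .$$

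*Proof.* Cut $[0,\pi]$ into cells of lengths between $8\pi/n$ and $16\pi/n$. Cell $j$ has $\nu^\tau$-mass $a_j\ge3$. On this cell write $\gamma_\nu=\omega_j\pi_j$, where $\pi_j$ is a probability measure. The mass $\omega_j$ is gamma with shape $a_j$ and is independent of $\pi_j$.

Deal the cells cyclically into $r$ groups. With sums over group $l$, put
$$\varphi_j=\int\frac\varphi q\,d\pi_j,\qquad T_l=\sum_j\omega_j\varphi_j,\qquad\Gamma_l=\sum_j\varphi_j\varphi_j^\top .$$
For real $v$, the mean value theorem gives points $\xi_j$ in the closed cells with $v^\top\Gamma_lv\ge M^{-2}\sum_jv(\xi_j)^2$. Every point of $[0,\pi]$ is within $h=Cr/n$ of some $\xi_j$. Comparing $v$ with its value at the nearest such point, we get
$$\int_0^\pi v^2\le4h\sum_jv(\xi_j)^2+2h^2\int_0^\pi v'^2 .$$
Here $\int v'^2\le N^2\int v^2$, and $hN\le1/2$ if $c$ is small. Hence the smallest eigenvalue of $\Gamma_l$ is at least $n/(Cr)$.

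Now define
$$s_l=\Gamma_l^{-1}\sum_j\varphi_j\Big(1-\frac{a_j-1}{\omega_j}\Big).$$
The first assertion follows by integrating by parts in each $\omega_j$, given the $\pi_j$. The second holds because the terms in parentheses are independent and centered, with variances $1/(a_j-2)\le1$. ∎

If $g$ is the Fourier transform of a finite complex measure, let $\|g\|_*$ be the total variation norm of that measure. This norm is submultiplicative.

*Proof of (3).* The first inequality follows from sufficiency. For the second, take $r=\lfloor cn/N\rfloor$ with $c$ small. We may assume $r\ge1$, since otherwise the bound is trivial. Put
$$z_t(\lambda)=1-\frac{q(\lambda)-it(\lambda)}M,\qquad\text{so that}\quad0\le z_0(\lambda)\le1-\frac mM .$$
By (4), the characteristic function $\psi_\tau$ of $T$ satisfies
$$\partial_\tau\psi_\tau(t)=-\psi_\tau(t)\int\big[\log(1-z_t)-\log(1-z_0)\big]\,d(\tilde\nu_n-\nu_n).$$
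Insert the expansion
$$-\log(1-z)=\sum_{j=1}^{r-1}\frac{z^j}j+z^r\int_0^1\frac{x^{r-1}}{1-xz}\,dx .$$
The finite sum is a cosine polynomial in $\lambda$ of degree less than $n$, so it contributes nothing.

For fixed $\lambda$ and $x$, the function $t\mapsto(1-xz_t)^{-1}$ is $(1-xz_0)^{-1}$ times the characteristic function of an exponential variable along $\varphi(\lambda)$. Its norm is therefore at most $M/m$. By Lemma 3,
$$z_t^r\,\psi_\tau(t)=\mathbf E\Big[e^{i\langle t,T\rangle}\prod_{l=1}^r\Big(z_0+\frac{s_l(\lambda)}M\Big)\Big].$$
The $s_l$ are independent and $|\varphi(\lambda)|^2\le4N+1$. Hence, for small $c$,
$$\|z_t^r\psi_\tau\|_*\le\Big(1-\frac mM+C\sqrt{rN/n}\Big)^r\le\Big(1-\frac m{2M}\Big)^r .$$
The same bound holds for $\|z_0^r\psi_\tau\|_*$. Since $\tilde\nu_n-\nu_n$ has total variation norm $n$, we obtain $\|\partial_\tau\psi_\tau\|_*\le Cne^{-cn/N}$. Integration over $\tau$ finishes the proof. ∎

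## 4 The stationary experiment

We show that a stationary sample of length $n$ is equivalent to a stationary sample of length $b$ together with an independent periodic one of length $n-b$. To do so, we splice a circle into a line continuously, in the manner of the flux insertion arguments of mathematical physics. Throughout this section $N$ and $b$ are as in Theorem 1.

Consider the disjoint union of the line $\mathbf Z$ and a circle with $n-b$ sites. Let $L_0$ be the operator on its $\ell_2$-space that moves each basis vector $e_x$ one site forward. Fix the site $u=\lfloor b/2\rfloor$ on the line and a site $u'$ on the circle. Define the orthogonal operators
$$L_\tau=L_0e^{\tau J},\qquad J=e_{u'}e_u^\top-e_ue_{u'}^\top,\qquad0\le\tau\le\pi/2 .$$
Write $v(L)=v_0+\sum_{k=1}^Nv_k(L^k+L^{-k})$.

The *observed sites* are $1,\dots,b$ and the circle. Let $y\in\mathbf R^n$ be centered Gaussian, with covariance equal to the compression of $q(L_\tau)^{-1}$ to the observed sites. The two endpoints are the experiments we wish to compare:

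- For $\tau=0$ we obtain $\mathcal E^b\otimes\tilde{\mathcal E}^{n-b}$.
- For $\tau=\pi/2$ we have $L_\tau e_u=e_{u'+1}$ and $L_\tau e_{u'}=-e_{u+1}$. After reordering the sites and changing the signs to the right of $u$, this is the shift on a single line. The observed sites are consecutive, so we obtain $\mathcal E^n$.

Let $A(v)=A_\tau(v)$ be the compression of $v(L_\tau)$ to the observed sites. Define $S=S_\tau(y)\in\mathbf R^{N+1}$ by $\langle v,S\rangle=\frac12y^\top A(v)y$. Call the first $N$ and the last $N$ of the sites $1,\dots,b$ the *ends*, and let $V$ be the vector of values of $y$ there.

The inverse covariance matrix of $y$ is a Schur complement of $q(L_\tau)$. Since $q$ has degree at most $N$, it has the form
$$\Omega=A(q)+H,$$
where $H$ is supported on the ends and does not depend on $\tau$. Both $\Omega$ and $A(q)$ have spectrum in $[m,M]$. In particular $(S,V)$ is sufficient for each $\tau$.

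For $t\in\mathbf R^{N+1}$ and $w\in\mathbf R^{2N}$ put
$$z=q-it,\qquad\mathbf e=\exp(i\langle t,S\rangle+i\langle w,V\rangle).$$
Integration by parts gives
$$\mathbf E\big[\langle U,A(z)y\rangle\,\mathbf e\big]=\mathbf E\big[(\operatorname{div}U)\,\mathbf e\big]\tag{8}$$
for vector fields $U$ whose components at the ends vanish. Here $\langle\cdot,\cdot\rangle$ is bilinear. The fields used below have polynomial growth and are Lipschitz in the coordinates in which they point, which suffices.

The next lemma allows us to replace the factor $z$ by an estimator of $q$ computed from a short arc. It is proved in the Appendix.

**Lemma 4** *There is $C_1$ with the following property. Let $I$ be an arc of the circle with $\ell=\lceil C_1N\log n\rceil$ sites, at distance more than $2N$ from $u'$. Let $I^+$ be its $N$-neighbourhood. There are bounded functions $\chi\in[0,1]$ and $\hat q\in\mathbf R^{N+1}$ of $y|_{I^+}$, not depending on $\tau$, such that*

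*(a) $\mathbf E[\chi\,z\,F\,\mathbf e]=\mathbf E[\hat q\,F\,\mathbf e]$ for every $F$ of polynomial growth that does not depend on $y|_I$;*

*(b) $\mathbf E[\langle\hat q-\chi q,v\rangle^2\mid y\text{ outside }I]\le C|v|^2/\ell$ for every $v\in\mathbf R^{N+1}$;*

*(c) $\mathbf P(\chi<1)\le n^{-10}$.*

**Lemma 5** *For $C_0$ large, $c_0$ small and $n\ge n_0$, the laws of $(S,V)$ at $\tau=0$ and $\tau=\pi/2$ are within total variation distance $Cn^{-2}$, uniformly over $\Sigma_N$.*

*Proof.* Choose $r=\lceil C_2\log n\rceil$ so that $(1-m/8M)^{2r}\le n^{-9}$. Let $\Lambda$ be the set of sites within distance $(r+1)N$ of $u$ or $u'$. For large $C_0$ it does not meet the ends. For small $c_0$ the circle contains arcs $I_0,\dots,I_r$ of length $\ell$, at distance more than $2N$ from each other and from $\Lambda$. Let $\chi_j,\hat q_j$ be the corresponding functions from Lemma 4.

With a dot denoting $\partial_\tau$, define the random matrices
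$$K_0=\dot A(\hat q_0),\qquad K_j=K_{j-1}\big(\mathrm{Id}-A(\hat q_j)/M\big),\quad j=1,\dots,r .$$

*Step 1: the traces vanish.* Since $\dot L_\tau=L_\tau J$, the derivative of $L_\tau^k$ is a signed sum of $|k|$ terms $L_\tau^aJL_\tau^{k-a}$, with $a$ between $0$ and $k$. Thus the rows and columns of $K_j$ are supported within distance $(j+1)N$ of $\{u,u'\}$. In forming $K_j$ we may therefore replace each $A(v)$ by $v(L_\tau)$.

By cyclicity, $\operatorname{tr}K_j$ is a linear combination of the numbers $\operatorname{tr}(JL_\tau^p)$ with $|p|\le(j+1)N<n-b$. For $p=0$ this number is zero. For $p\ne0$ it is zero too, because a path leaving $\{u,u'\}$ needs $n-b$ steps to return. Hence
$$\operatorname{tr}K_j=0,\qquad0\le j\le r.\tag{9}$$

*Step 2: an exact identity.* By Lemma 4(a) on $I_0$,
$$\mathbf E[\chi_0\,y^\top\dot A(z)y\;\mathbf e]=\mathbf E[y^\top K_0y\;\mathbf e].$$
For $j\ge1$ and fixed $v$, the function $y^\top K_{j-1}A(v)y$ does not depend on $y|_{I_j}$. Apply Lemma 4(a) on $I_j$, and then (8) with $U=\chi_jK_{j-1}^\top y$. This field is supported in $\Lambda$, and neither $\chi_j$ nor $K_{j-1}$ depends on $y|_\Lambda$. By (9),
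$$\mathbf E[y^\top K_{j-1}A(\hat q_j)y\;\mathbf e]=\mathbf E[\chi_j\,y^\top K_{j-1}A(z)y\;\mathbf e]=\mathbf E[\chi_j\operatorname{tr}K_{j-1}\;\mathbf e]=0 .$$
Consequently
$$\mathbf E[\chi_0\,y^\top\dot A(z)y\;\mathbf e]=\mathbf E[y^\top K_ry\;\mathbf e].\tag{10}$$
The weight $y^\top K_ry$ does not depend on $(t,w)$.

*Step 3: the weight is small.* Let $\mathcal F$ be generated by the coordinates outside all the arcs. Since $\Omega$ has no entries between different arcs, the pairs $(\chi_j,\hat q_j)$ are independent given $\mathcal F$, and Lemma 4(b) holds given $\mathcal F$.

Write $A(v)=\sum_kv_kA_k$, where $\|A_k\|\le2$. For a unit vector $x$, Lemma 4(b) applied to each coordinate gives
$$\mathbf E\big[|A(\hat q_j-\chi_jq)x|^2\mid\mathcal F\big]\le\frac C\ell\sum_k|A_kx|^2\le\frac C{\log n}.$$
As $A(q)$ has spectrum in $[m,M]$, it follows that
$$\mathbf E\big[|(\mathrm{Id}-A(\hat q_j)/M)x|^2\mid\mathcal F\big]^{1/2}\le\rho_j:=\Big(1-\frac mM\mathbf P(\chi_j=1\mid\mathcal F)\Big)^{1/2}+\frac C{\sqrt{\log n}} .$$
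We always have $\prod_{j=1}^r\rho_j^2\le n^{o(1)}$. By Lemma 4(c) and Markov's inequality, outside an event of probability $2rn^{-10}$ all the conditional probabilities are at least $1/2$. Then $\rho_j\le1-m/8M$ for all $j$, provided $n\ge n_0$.

Moreover $\|\dot A_k\|_{HS}\le Ck$ and $\mathbf E[|\hat q_0|^2\mid\mathcal F]\le C$, so $\mathbf E[\|K_0\|_{HS}^2\mid\mathcal F]\le Cn^3$. Conditioning successively on the arcs, we get
$$\mathbf E\|K_r\|_{HS}^2\le Cn^3\,\mathbf E\prod_{j=1}^r\rho_j^2\le Cn^{-6}.$$
Since $\mathbf E|y|^4\le Cn^2$, this yields
$$\mathbf E|y^\top K_ry|\le Cn^{-2}.\tag{11}$$

*Step 4: conclusion.* Put
$$\Psi_\tau(t,w)=\int\chi_0\,\mathbf e\;e^{-y^\top\Omega y/2}\,dy .$$
By (10),
$$\frac{\dot\Psi_\tau(t,w)}{\Psi_\tau(0,0)}=-\frac{\mathbf E[y^\top K_ry\;\mathbf e]}{2\,\mathbf E\chi_0}.$$
By (11) this function has $\|\cdot\|_*$-norm at most $Cn^{-2}$. The same bound, with another constant, then holds for the $\tau$-derivative of $\Psi_\tau/\Psi_\tau(0,0)$.

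The latter ratio is the characteristic function of $(S,V)$ when the law of $y$ is reweighted by $\chi_0$. By Lemma 4(c), the reweighting changes that law by at most $Cn^{-10}$. Integration over $\tau$ proves the lemma. ∎

*Proof of Theorem 1.* Lemma 5 and sufficiency give
$$\Delta(\mathcal E^n,\ \tilde{\mathcal E}^{n-b}\otimes\mathcal E^b)\le Cn^{-2}.$$
Discarding the second factor gives the lower bracket.

For the upper bracket, the series $1/q=M^{-1}\sum_{j\ge0}(1-q/M)^j$ shows that $|B[k]|\le m^{-1}(1-m/M)^{|k|/N}$. Take the first $n$ coordinates of a periodic sample of length $n+b$. Their covariance matrix is within Hilbert–Schmidt distance $Cne^{-cb/N}$ of the stationary one. Both matrices have spectrum in $[1/M,1/m]$, so the total variation distance is also at most $Cne^{-cb/N}$. For large $C_0$ this gives $\delta(\tilde{\mathcal E}^{n+b},\mathcal E^n)\le Cn^{-2}$.

Finally, by (3) we may replace $\tilde{\mathcal E}^{n\pm b}$ by $\mathcal G^{n\pm b}$ at a cost $O(n^{-2})$. ∎

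*Proof of Theorem 2(i).* In the range of Theorem 1, combine the two brackets with Lemma 2 and (3). Outside that range the bound is trivial. ∎

## 5 The lower bounds

We shall use the Fejér kernel
$$F_N(x)=\Big(\frac{\sin(Nx/2)}{N\sin(x/2)}\Big)^2 .$$
It has degree $N-1$. For $N\ge2$ and $|x|\le\pi$ it satisfies
$$F_N(x)\le(\pi/Nx)^2,\qquad1-F_N(x)\ge c\min(1,N^2x^2).\tag{12}$$

*Proof of the converse in Theorem 4.* We construct a test which detects the grid of Fourier frequencies. The distance increases with $N$, so take $N=\lceil C_*n/\log n\rceil$ and put $\kappa=n/N$. For every $x$ we have $\sum_jF_N(\lambda_j-x)=\kappa$. Thus the polynomials
$$P_0(t)=\prod_j\big(1+tF_N(\lambda_j)\big),\qquad P_1(t)=\prod_j\big(1+tF_N(\lambda_j-\pi/n)\big)$$
are bounded in modulus by $e^{\kappa|t|}$.

Clearly $P_0(-1)=0$. On the other hand $P_1(-1)\ge e^{-C\kappa}$. Indeed, by (12) the factors with $|j-\frac12|\le\kappa$ are at least $c|j-\frac12|^2/\kappa^2$, and Stirling's formula applies. For the other factors use $\log(1-F_N)\ge-CF_N$.

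Apply the two-constants theorem to $P_0-P_1$ in the disc $|t|<3$ slit along $[0,1]$. It gives $t\in[0,1]$ with $|P_0(t)-P_1(t)|\ge e^{-C\kappa}$, and hence
$$|1/P_0(t)-1/P_1(t)|\ge e^{-C_3\kappa}.$$

The variables $Y(x)=\int[F_N(\lambda-x)+F_N(\lambda+x)]\,\mu(d\lambda)$ are functions of $T$. Let $Z$ be the average of
$$e^{-tY(x)}-e^{-tY(x+\pi/n)}$$
over the Fourier frequencies $x\in[\pi/3,2\pi/3]$. By (4) and (12), up to an error $O(n/N^2)$, the mean of $Z$ is $1/P_0(t)-1/P_1(t)$ in $\tilde{\mathcal E}^n$ and $0$ in $\mathcal G^n$.

Adding a mass $\omega$ to $\mu$ changes $Z$ by at most $C\omega\kappa/n$. The Efron–Stein inequality over cells of length $2\pi/n$ therefore gives $\operatorname{Var}Z\le C\kappa^2/n$ in both experiments. For $C_*\ge4C_3$ the means differ by at least $n^{-1/4}/2$ for large $n$. Chebyshev's inequality completes the proof. ∎

The next argument is a localized form of the van Trees inequality; see Gill and Levit (1995).

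*Proof of Theorem 2(ii).* It suffices to prove the second assertion. The first then follows by restriction to the order $\min(N,\lfloor n^{3/4}\rfloor)$, using (3) and the fact that $\mathcal G^u\otimes\mathcal G^v$ is equivalent to $\mathcal G^{u+v}$ by (5).

Let $d=\lceil N/2\rceil$ and
$$q=1+\theta(\lambda),\qquad\theta(\lambda)=2\sum_k\theta_k\cos k\lambda,$$
where $k$ runs over $1,3,\dots,2d-1$. Let the $\theta_k$ be i.i.d. $\mathcal N(0,a/n)$, with a small constant $a$ to be chosen. Constants $C_a,c_a$ may depend on $a$.

Put $\varepsilon_0=\min(1-m,M-1)$. Since $N\le n/\log^2n$, the event $\|\theta\|_\infty>\varepsilon_0$ has probability smaller than any power of $1/n$. On this event we generate the data from $\varepsilon_0\theta/\|\theta\|_\infty$ instead. The scores below then have polynomially bounded moments, so this event contributes negligibly.

Define
$$\rho(x)=\Big(\frac d{n/a+n-xd}\Big)^{1/2}.$$
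We show that $|\hat\theta-\theta|\le\rho(5/8)$ has probability tending to 0 in $\mathcal E^n$ for every estimator, but tending to 1 in $\mathcal G^{n-N/8}$ for a suitable one.

*The stationary experiment.* Let $\mathsf T(g)$ be the $n\times n$ Toeplitz matrix with symbol $g$. The score $s$ has covariances
$$I_{kl}(\theta)=\tfrac12\operatorname{tr}(\mathsf T^{-1}\mathsf T_k\mathsf T^{-1}\mathsf T_l),\qquad\mathsf T=\mathsf T(1/q),\quad\mathsf T_k=\mathsf T(-2q^{-2}\cos k\lambda).$$
We have $\|I(\theta)\|\le Cn$ and $I_{kk}(0)=n-k$. The transformation $y(t)\mapsto(-1)^ty(t)$ shows that $I_{kk}$ is even in $\theta$.

The second derivative of $x\mapsto I_{kk}(x\theta)$ is at most $Cn|\theta|^2$. Indeed, for bounded $g$ the matrix $\mathsf T(\theta g)$ has Hilbert–Schmidt norm $O(\sqrt n|\theta|)$, and $\mathsf T(\theta^2g)$ has trace norm $O(n|\theta|^2)$. Hence
$$\mathbf E[|s|^2\mid\theta]\le d(n-d)+Cnd|\theta|^2 .$$
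The $s_k$ are centered Gaussian quadratic forms with bounded matrices, so their fourth cumulants are $O(n)$. Thus
$$\operatorname{Var}(|s|^2\mid\theta)\le C(dn^2+d^2n)\le Cdn^2 .$$

The gradient in $\theta$ of the logarithm of the joint density is $\nabla=s-n\theta/a$. We have $\mathbf E\langle s,\theta\rangle^2\le Cad$. Also $|\theta|^2$ has mean $ad/n$ and standard deviation $a\sqrt{2d}/n$. For small $a$ these bounds give
$$\mathbf E\big(|\nabla|^2-d(n/a+n-7d/8)\big)_+\le C_an\sqrt d,$$
and therefore
$$\mathbf E\big(|\nabla|-d/\rho(7/8)\big)_+\le C_a\sqrt n.\tag{13}$$

Let $\eta=\hat\theta-\theta$ be the error of any, possibly randomized, estimator. Let $g$ equal 1 up to $\rho(5/8)$, vanish beyond $\rho(6/8)$, and be linear in between. Integration by parts in $\theta$ gives
$$\mathbf E\,g(|\eta|)\langle\eta,\nabla\rangle=\mathbf E\big[d\,g(|\eta|)+|\eta|g'(|\eta|)\big].$$
Hence $\mathbf E\,g(|\eta|)(d-|\eta||\nabla|)\le C_an/d$. Together with (13), this yields
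$$c_a\frac{d^2}n\,\mathbf P\{|\eta|\le\rho(5/8)\}\le C_a\Big(\frac nd+\sqrt d\Big).$$
The probability tends to 0 because $d^{3/2}/n\to\infty$.

*The gamma experiment.* Let $n'=n-N/8\ge n-d/4$. On the odd lags write $-\hat B=\theta+\zeta+\xi$, where $\zeta$ is the bias and $\mathbf E[\xi\mid\theta]=0$.

We have $1/q=1-\theta+\theta^2-\theta^3/q$, and $\theta^2$ contains only even lags. Hence $|\zeta|\le C\|\theta\|_6^3$. Now $\mathbf E\|\theta\|_6\le C\sqrt{ad/n}$ and $\|\theta\|_6\le Cd^{1/3}|\theta|$. By Gaussian concentration, $|\zeta|\le C(ad/n)^{3/2}$ with probability tending to 1.

By (4) and the same parity argument,
$$\mathbf E[\xi_k^2\mid\theta]=\frac2{\pi n'}\int_0^\pi\frac{\cos^2k\lambda}{q^2}\,d\lambda\le\frac{1+C|\theta|^2}{n'} .$$
Given $\theta$, the covariance matrix of $\xi$ has norm $O(1/n)$, and its fourth cumulants are $O(n^{-3})$. So $|\xi|^2$ and $\langle\xi,\theta\rangle$ differ from their conditional means by $O_P(\sqrt d/n)$.

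Take $\hat\theta=-w\hat B$ with $w=n'/(n'+n/a)\le a$. Since $w^2/n'+(1-w)^2a/n=1/(n'+n/a)$, the preceding estimates give
$$|\hat\theta-\theta|\le\rho(1/4)\big(1+Ca^2d/n+O_P(d^{-1/2})\big).$$
But $\rho(5/8)/\rho(1/4)\ge1+cad/n$ and $d^{-1/2}=o(d/n)$. For small $a$, the error is therefore at most $\rho(5/8)$ with probability tending to 1. ∎

The last proof compares second order terms of Bayes risks in many independent tests, as in Ray and Schmidt-Hieber (2018).

*Proof of Theorem 2(iii).* By restriction we may take $N=\lceil n^{1/2+\varepsilon}\rceil$ with $\varepsilon<1/6$. By part (i) we may replace $\mathcal E^n$ by $\mathcal G^n$.

Let $p=\lceil\log n\rceil$, $K=F_{\lfloor N/p\rfloor}^{\,p}$ and $d=\lfloor N/\log^2n\rfloor$. Cut $[\pi/3,2\pi/3]$ into $d$ equal intervals with centres $x_j$. Consider
$$q(\lambda)=1+h\sum_{j=1}^d\sigma_j\big[K(\lambda-x_j)+K(\lambda+x_j)\big],\qquad\sigma\in\{0,1\}^d .$$
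Put $\kappa_l=(n/2\pi)\int K^l$, and define $h$ by $h^2\kappa_2=1$. For $l=2,3$ we have $\kappa_l=n^{1+o(1)}/N$. Hence $h=(N/n)^{1/2}n^{o(1)}$, and these densities lie in $\Sigma_N$ for large $n$.

By (12), the $j$th bump is smaller than any power of $1/n$ on $[0,\pi]$ outside its own interval. Restricting each bump to its interval changes both experiments by $o(1)$. Each of them then becomes a product of $d$ copies of a binary experiment $(P_0,P_1)$.

Let $R(x)=\int\min(x\,dP_1,(1-x)\,dP_0)$ be the Bayes risk of one copy. In white noise $R(x)=R(1-x)$. In the gamma experiment, (4) and (5) give, for each fixed real $s$,
$$\log\int dP_1^s\,dP_0^{1-s}=\frac{s^2-s}2+\frac{s-s^3}3h^3\kappa_3+O(h^2).\tag{14}$$
So the integrals at $s=1/3$ and $s=2/3$ differ by $hn^{o(1)}$. For $0<s<1$,
$$\int dP_1^s\,dP_0^{1-s}=s(1-s)\int_0^1R(x)\,x^{-1-s}(1-x)^{s-2}\,dx .$$
By (14) all fixed moments of the likelihood ratio and its inverse are bounded. Therefore $|R(x)-R(1-x)|\le C_k\min(x,1-x)^k$ for every $k$. With $\eta=\sup_x|R(x)-R(1-x)|$, the two integrals thus differ by at most $C_k\eta^{1-1/k}$. It follows that $\eta\ge hn^{-o(1)}$, and so $\eta\sqrt d\to\infty$.

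Consequently, for some prior probability, the Bayes risks in the two experiments differ by much more than $d^{-1/2}$. Under the product prior, the $\sigma_j$ are independent given the data, and their posterior Bayes risks are i.i.d. with mean $R$. By Chebyshev's inequality, every estimator of $\sigma$ has a proportion of errors at least $R-O_P(d^{-1/2})$, while the Bayes rule attains $R+O_P(d^{-1/2})$. The loss indicating that this proportion exceeds the midpoint of the two risks shows that $\Delta\to1$. ∎

## 6 Appendix

We prove Lemma 4 by the usual integration by parts of Malliavin calculus. Let $G=G(y)$ be the $\ell\times(N+1)$ matrix defined by $Gv=(A(v)y)|_I$. It is linear in $y|_{I^+}$ and does not depend on $\tau$. Let $\sigma(G)$ be its smallest singular value.

**Lemma 6** *If $C_1$ is large enough, then $\mathbf P\{\sigma(G)^2<\ell/2M\}\le n^{-10}$.*

*Proof.* Let $Y$ be the matrix with entries $y(t+k)$, $t\in I$, $|k|\le N$. Then $\sigma(G)\ge\sigma(Y)$. Identify $I^+$ with an interval of $\mathbf Z$ and extend $y|_{I^+}$ by zero. Let $\bar Y$ be the analogous matrix with rows indexed by all $t\in\mathbf Z$. The covariance matrix of $y$ has spectrum in $[1/M,1/m]$, so
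$$\mathbf E\bar Y^\top\bar Y\ge\mathbf EY^\top Y\ge(\ell/M)\,\mathrm{Id}.$$

The matrix $\bar Y^\top\bar Y-\mathbf E\bar Y^\top\bar Y$ is Toeplitz, with a symbol of degree $2N$. At each frequency this symbol is a centered Gaussian quadratic form. Its matrix has operator norm $O(N)$ and Hilbert–Schmidt norm $O(\sqrt{\ell N})$.

The supremum of a trigonometric polynomial of degree $2N$ is at most twice its maximum on a grid of $CN$ points. The exponential inequality for Gaussian quadratic forms therefore gives, with probability at least $1-n^{-11}$,
$$\|\bar Y^\top\bar Y-\mathbf E\bar Y^\top\bar Y\|\le C\big(\sqrt{\ell N\log n}+N\log n\big).$$

The additional rows of $\bar Y$ involve only the first or the last $2N$ values of $y|_{I^+}$. Hence $\|\bar Y^\top\bar Y-Y^\top Y\|$ is at most the sum of the squared suprema of the Fourier transforms of these two stretches. The same grid argument bounds this by $CN\log n$ with probability at least $1-n^{-11}$. For large $C_1$ the two errors together are less than $\ell/2M$. ∎

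*Proof of Lemma 4.* Let $g$ be piecewise linear, equal to 0 below $(8M)^{-1/2}$ and to 1 above $(2M)^{-1/2}$. Put $\chi=g(\sigma(G)/\sqrt\ell)$. Then (c) follows from Lemma 6.

For $v\in\mathbf R^{N+1}$ define a vector field supported on $I$, and the estimator $\hat q$, by
$$U_v=\chi\,G(G^\top G)^{-1}v,\qquad\langle\hat q,v\rangle=\operatorname{div}U_v .$$
Then $\langle U_v,A(z)y\rangle=\chi\langle v,z\rangle$. So (a) is (8) for the field $FU_v$.

We next bound $U_v$ and its Jacobian matrix $U_v'$ with respect to $y|_I$. Put $a=(G^\top G)^{-1}v$. On the support of $\chi$ we have
$$|a|\le C|v|/\ell,\qquad|Ga|\le C|v|/\sqrt\ell,\qquad\|G(G^\top G)^{-1}\|\le C/\sqrt\ell .$$
Let $\Pi$ be the projection onto the range of $G$. The derivative of $Ga$ in the direction $x$ is
$$(\mathrm{Id}-\Pi)\,G(x)a-G(G^\top G)^{-1}G(x)^\top Ga .$$
As $x$ runs over the coordinate vectors of $I$,
$$\sum_x|G(x)a|^2\le2\ell|a|^2,\qquad\sum_x|G(x)^\top Ga|^2\le4(N+1)|Ga|^2 .$$
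Also $\|G(x)\|\le2\sqrt{N+1}\,|x|$, so $\chi$ has Lipschitz constant $C\sqrt{N/\ell}\le C$. Altogether,
$$|U_v|^2+\|U_v'\|_{HS}^2\le C|v|^2/\ell.\tag{15}$$
In particular $\hat q$ is bounded.

Given the other coordinates, $y|_I$ is Gaussian with inverse covariance matrix $\Omega_{II}\le M\,\mathrm{Id}$. Moreover,
$$\langle\hat q-\chi q,v\rangle=\operatorname{div}U_v-\langle U_v,\Omega y\rangle .$$
By Gaussian integration by parts, the conditional second moment of this expression equals the conditional mean of $U_v^\top\Omega U_v+\operatorname{tr}(U_v'U_v')$. Assertion (b) now follows from (15). ∎
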